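\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thmm}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\Bb}{\beta_{\rm b}}
\newcommand{\Bs}{\beta_{\rm s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title[A Short Proof of the Round-Trip Pairs Trading Rules]{A Short Proof of the Optimal Round-Trip Pairs Trading Rules Under Geometric Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorems of Crawford Das, Tie and Zhang on one round trip in a pair of stocks with proportional transaction costs. As in their work, the prices are geometric Brownian motions with a nondegenerate ratio, and the discount rate exceeds both return rates. Each candidate value of a single trade is a minimum of tangent functions, and each tangent gives an explicit supermartingale. Two uses of this fact settle the problem in which the position is long or flat. When short positions are allowed, the round trip splits into a purchase and a sale that are optimized separately. The proof uses one-variable calculus and elementary martingale theory, and it also shows that the value functions solve the HJB equations.
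\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short proof of the optimal rules for one round trip in a pair of stocks. A pairs position is long in one stock and short in another; see \cite{Gatev} for background. Tie, Zhang and Zhang \cite{TZZ} studied such trading when the prices are geometric Brownian motions. Crawford Das, Tie and Zhang \cite{CTZ} treated a single round trip, first with a long or flat initial position and then with short positions allowed. Assuming that the price ratio is nondegenerate and that the discount rate exceeds both return rates, they showed that one should trade when the ratio reaches certain thresholds. Their proof solves smooth-fit equations, checks the Hamilton--Jacobi--Bellman (HJB) inequalities region by region, and ends with Dynkin's formula. Theorems 1--3 below are their Theorems 1--3, under the same assumptions.

Our proof rests on two observations. First, the candidate value of a single trade is the minimum of a family of functions $c+qy^\delta$ with $c,q\ge0$, where $y$ is the price ratio. Each of these gives an explicit supermartingale, and hence so does their minimum. Second, a round trip that may begin on either side is one purchase and one sale in no prescribed order. The first observation replaces the estimates on the entry threshold, the regional inequalities, and Dynkin's formula for functions that are not $C^2$. The second removes the four-equation smooth-fit system.

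Several ingredients are known. The single sale is the exchange problem of McDonald and Siegel \cite{MS}, treated with two power martingales by Gerber and Shiu \cite{GS}. Maximizing the ratio of a reward to a martingale is the method of Beibel and Lerche \cite{BL}. Concave majorants are used in \cite{DK} and, for entry followed by exit, in \cite{LL}; bounds by excessive majorants chosen for a given starting point are used in \cite{Chr}. The closest result to our Lemma \ref{key} is Theorem 3.7 of Alvarez and Matom\"aki \cite{AM}, which has essentially the same hypothesis \eqref{H}; see also \cite{BB,CST}. That theorem is proved by representing the value as an expected supremum at an exponential time. We do not claim the criterion as new. Our tangent argument proves it in the present model without that theory and without a change of measure. Finally, the additive form of the flat value in the second problem appears in \cite{CTZ} as an outcome of the smooth-fit computation, whereas here it is the starting point. No result of these papers is used in the proofs.

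\section{Problem Formulation}

Let $W$ be a standard two-dimensional Brownian motion with augmented filtration $(\F_t)$. The two stock prices satisfy
\[
dX^i_t=X^i_t\,(\mu_i\,dt+\sigma_i\cdot dW_t),\qquad X^i_0=x_i>0,\qquad i=1,2,
\]
where $\sigma_i=(\sigma_{i1},\sigma_{i2})$. Let $\rho$ be the discount rate, let $K\in[0,1)$ be the cost rate, and put $\Bb=1+K$, $\Bs=1-K$. As in \cite{CTZ}, we assume throughout that
\begin{equation}\label{A}
\rho>\mu_1,\qquad \rho>\mu_2,\qquad \lambda:=\tfrac12|\sigma_1-\sigma_2|^2>0 .
\end{equation}

Write $Y_t=X^2_t/X^1_t$. For a function $\phi$ on $(0,\infty)$, define
\[
R_t[\phi]=e^{-\rho t}X^1_t\,\phi(Y_t)\quad(t<\infty),\qquad R_\infty[\phi]=0 .
\]
One unit of the pair is long one share of the first stock and short one share of the second. Selling it at time $t$ yields $\Bs X^1_t-\Bb X^2_t$, and buying it yields $\Bs X^2_t-\Bb X^1_t$. After discounting, these amounts are $R_t[g]$ and $R_t[h]$, where
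\[
g(y)=\Bs-\Bb y,\qquad h(y)=\Bs y-\Bb .
\]
A trader who starts long ($i=1$) sells at $\tau_0$. A trader who starts flat ($i=0$) buys at $\tau_1$ and sells at $\tau_2\ge\tau_1$. These are stopping times with values in $[0,\infty]$, and the rewards are
\[
J_1=\E R_{\tau_0}[g],\qquad J_0=\E\big(R_{\tau_1}[h]+R_{\tau_2}[g]\big).
\]
The value function $V_i(x_1,x_2)$ is the supremum of $J_i$ over all such times.

\section{Properties of the Value Functions}

In this section we find the value of a single trade. Let
\[
Q(p)=\lambda p(p-1)+(\mu_2-\mu_1)p+\mu_1-\rho .
\]
By \eqref{A}, $Q(0)=\mu_1-\rho$ and $Q(1)=\mu_2-\rho$ are negative, so $Q$ has roots $\delta_1>1$ and $\delta_2<0$. We say that $\phi$ has \emph{linear growth} if $|\phi(y)|/(1+y)$ is bounded on $(0,\infty)$.

\begin{lemm}\label{mart}
The processes $R[y^{\delta_1}]$ and $R[y^{\delta_2}]$ are martingales on $[0,\infty)$, and $R[1]$ is a supermartingale. If $\phi$ is continuous with linear growth, then $\sup_t|R_t[\phi]|$ is integrable and $R_t[\phi]\to0$ almost surely as $t\to\infty$.
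\end{lemm}

\begin{proof}
Put $b=(1-p)\sigma_1+p\sigma_2$, so that $|b|^2=(1-p)|\sigma_1|^2+p|\sigma_2|^2+2\lambda p(p-1)$. Inserting $X^i_t=x_i\exp\{(\mu_i-|\sigma_i|^2/2)t+\sigma_i\cdot W_t\}$ gives
\[
R_t[y^p]=x_1^{1-p}x_2^p\;e^{Q(p)t}\;e^{b\cdot W_t-|b|^2t/2}.
\]
This proves the first sentence. By independence of increments,
\[
\E\sup_{n\le t\le n+1}R_t[y^p]=e^{Q(p)n}\,\E\sup_{0\le t\le1}R_t[y^p],
\]
and the last expectation is finite by Doob's $L^2$ inequality. For $p=0$ and $p=1$ these numbers are summable in $n$, which proves the second sentence.
\end{proof}

\begin{lemm}\label{key}
Let $\delta\in\{\delta_1,\delta_2\}$, $k>0$, and $S=\{y>0:y^\delta\ge k^\delta\}$. Let $G\in C^1(0,\infty)$ have linear growth, and suppose that $F(y):=G(y)-yG'(y)/\delta$ satisfies
\begin{equation}\label{H}
F\le0\text{ off }S,\qquad F(k)=0,\qquad F\text{ is a nondecreasing function of $y^\delta$ on }S.
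\end{equation}
Define $w=G$ on $S$ and $w(y)=G(k)(y/k)^\delta$ off $S$. For $a\in S$, define
\[
q(a)=\frac{G(a)-F(a)}{a^\delta},\qquad P_a(y)=F(a)+q(a)y^\delta .
\]
\begin{enumerate}
\item[(a)] For every $a\in S$, we have $F(a)\ge0$, $q(a)\ge0$, and $G\le w\le P_a$ on $(0,\infty)$, with equalities at $y=a$. The function $w$ is $C^1$ and has linear growth.
\item[(b)] For all stopping times $\theta\le\tau$,
\[
\E R_\tau[G]\le\E R_\theta[w].
\]
Equality holds when $\tau=\inf\{t\ge\theta:Y_t\in S\}$.
\end{enumerate}
\end{lemm}

In the variable $s=y^\delta$, the function $P_a$ is the tangent line to $G$ at $a$, and $F(a)$ is its intercept.

\begin{proof}
\textbf{Step 1: the tangents.} Fix $a\in S$. By \eqref{H}, $F(a)\ge0$. With $s=y^\delta$,
\[
\frac{d}{ds}\,\frac{G(y)-F(a)}{s}=\frac{F(a)-F(y)}{s^2}.
\]
By \eqref{H}, this derivative is nonnegative for $s\le a^\delta$ and nonpositive for $s\ge a^\delta$. So the ratio $(G(y)-F(a))/s$ has maximum $q(a)$, attained at $y=a$. That is, $G\le P_a$ with equality at $a$. The ratio tends to $0$ as $s\to\infty$, because $G$ has linear growth and $\delta\notin[0,1]$. Hence $q(a)\ge0$.

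On $S$ we have $w=G$. Off $S$ we have $w=P_k\ge G$ and $(y/k)^\delta<1$, so
\[
w(y)=G(k)(y/k)^\delta\le P_a(k)(y/k)^\delta\le P_a(y).
\]
Finally, $w$ is bounded off $S$, and $F(k)=0$ says that its two pieces have the same derivative at $k$. This proves (a).

\textbf{Step 2: the inequality.} By (a), $w=\min_{a\in S}P_a$; the minimum at $y$ is attained at $a=y$ if $y\in S$ and at $a=k$ otherwise. Each $R[P_a]=F(a)R[1]+q(a)R[y^\delta]$ is a supermartingale by Lemma \ref{mart}. Thus, for $r\le t$,
\[
\E\big(R_t[w]\mid\F_r\big)\le\E\big(R_t[P_a]\mid\F_r\big)\le R_r[P_a].
\]
Since $P_a(y)$ is continuous in $a$, the infimum over rational $a\in S$ shows that $R[w]$ is a supermartingale. Apply optional sampling at $\theta\wedge n\le\tau\wedge n$ and let $n\to\infty$, using Lemma \ref{mart} and dominated convergence. This gives $\E R_\theta[w]\ge\E R_\tau[w]\ge\E R_\tau[G]$.

\textbf{Step 3: the equality.} Let $\tau=\inf\{t\ge\theta:Y_t\in S\}$. On $[\theta,\tau)$ we have $w(Y_t)=q(k)Y_t^\delta$. By continuity of the paths,
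\[
R_{\tau\wedge n}[w]-R_{\theta\wedge n}[w]=q(k)\big(R_{\tau\wedge n}[y^\delta]-R_{\theta\wedge n}[y^\delta]\big).
\]
The right side has mean zero by optional sampling. Letting $n\to\infty$ on the left gives $\E R_\theta[w]=\E R_\tau[w]$. Since $Y_\tau\in S$ when $\tau<\infty$, we have $R_\tau[w]=R_\tau[G]$.
\end{proof}

\section{HJB Equations}

In this section we construct the candidate values. Put
\[
\LL w=\lambda y^2w''+(\mu_2-\mu_1)yw'+\mu_1w,
\]
so that $(\rho-\LL)y^p=-Q(p)y^p$. The generator of $(X^1,X^2)$ maps $x_1w(x_2/x_1)$ to $x_1(\LL w)(x_2/x_1)$. The HJB equations of \cite{CTZ} therefore read
\begin{equation}\label{hjb}
\min\{(\rho-\LL)w_1,\ w_1-g\}=0,\qquad \min\{(\rho-\LL)w_0,\ w_0-w_1-h\}=0 .
\end{equation}
By a solution we mean $C^1$ functions that are $C^2$ and satisfy the equations away from the thresholds. The next lemma is needed only for these equations, not for optimality.

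\begin{lemm}\label{vi}
In Lemma \ref{key}, suppose also that $G$ is $C^2$ in the interior of $S$. Then $\min\{(\rho-\LL)w,\ w-G\}=0$ for $y\ne k$.
\end{lemm}

\begin{proof}
Off $S$, we have $(\rho-\LL)w=0$ and $w\ge G$. At an interior point $a$ of $S$, we have $w=G$, and $P_a-w$ attains its minimum value $0$. Hence
\[
(\rho-\LL)w(a)\ge(\rho-\LL)P_a(a)=(\rho-\mu_1)F(a)\ge0 .\qedhere
\]
\end{proof}

\noindent\textbf{The sale.} Take $G=g$ and $\delta=\delta_2$. Then
\[
F(y)=\Bs\Big(1-\frac{y}{k_1}\Big),\qquad\text{where}\quad k_1=\frac{\Bs}{\Bb}\cdot\frac{-\delta_2}{1-\delta_2}.
\]
So \eqref{H} holds with $k=k_1$ and $S=\Gamma_1:=(0,k_1]$. The resulting function $w$ is
\begin{equation}\label{w1}
w_1(y)=\begin{cases}\Bs-\Bb y,& y\le k_1,\\ C_2y^{\delta_2},& y\ge k_1,\end{cases}
\qquad C_2=\Big(\frac{\Bs}{1-\delta_2}\Big)^{1-\delta_2}\Big(\frac{\Bb}{-\delta_2}\Big)^{\delta_2}>0 .
\end{equation}

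\noindent\textbf{The purchase before the sale.} Take $G=w_1+h$ and $\delta=\delta_1$. This $G$ is $C^1$ with linear growth. On $(0,k_1]$,
\[
G(y)=-2K(1+y),\qquad F(y)=-2K\big(1+(1-1/\delta_1)y\big)\le0 .
\]
On $[k_1,\infty)$ we have $F=f/\delta_1$, where
\[
f(y)=C_2(\delta_1-\delta_2)y^{\delta_2}+\Bs(\delta_1-1)y-\Bb\delta_1 .
\]
The function $f$ is convex and tends to $\infty$ as $y\to\infty$. Also $f(k_1)=\delta_1F(k_1)\le0$. So $f$ has a largest zero $k_2\ge k_1$, and by convexity it is nonpositive on $[k_1,k_2]$ and increasing on $[k_2,\infty)$. Thus \eqref{H} holds with $k=k_2$ and $S=\Gamma_3:=[k_2,\infty)$. The resulting function $w$ is
\begin{equation}\label{w0}
w_0(y)=\begin{cases}C_1y^{\delta_1},& y\le k_2,\\ C_2y^{\delta_2}+\Bs y-\Bb,& y\ge k_2,\end{cases}
\qquad C_1=\frac{G(k_2)}{k_2^{\delta_1}} .
\end{equation}
By Lemma \ref{key}(a), $C_1y^{\delta_1}\ge G(y)$ for all $y$, and $G(y)>0$ for large $y$. Hence $C_1>0$. Since $G\le0$ on $(0,k_1]$, it follows that $k_2>k_1$.

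By Lemma \ref{vi}, $w_1$ and $w_0$ solve \eqref{hjb}. They are the functions derived in Section 4 of \cite{CTZ}.\footnote{The closing display of that section interchanges the indices of $w_0,w_1$ and of $k_1,k_2$, and Theorem 1 there prints $x_1/x_2$ for $x_2/x_1$. We have corrected these misprints.}

\section{Verification Theorem}

\begin{thmm}
Assume \eqref{A}, and let $w_1$, $w_0$ be given by \eqref{w1}, \eqref{w0}. Then $V_i(x_1,x_2)=x_1w_i(x_2/x_1)$ for $i=0,1$. For $i=1$, the time $\tau_0^*=\inf\{t\ge0:Y_t\in\Gamma_1\}$ is optimal. For $i=0$, the times
\[
\tau_1^*=\inf\{t\ge0:Y_t\in\Gamma_3\},\qquad \tau_2^*=\inf\{t\ge\tau_1^*:Y_t\in\Gamma_1\}
\]
are optimal.
\end{thmm}

\begin{proof}
Note that $R_0[w_i]=x_1w_i(x_2/x_1)$. Lemma \ref{key}(b) for the sale, with $\theta=0$, gives $J_1\le R_0[w_1]$, with equality at $\tau_0^*$. Next apply it to the sale with $\theta=\tau_1$, and then to the purchase with $\theta=0$:
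\[
J_0=\E R_{\tau_1}[h]+\E R_{\tau_2}[g]\ \le\ \E R_{\tau_1}[h+w_1]\ \le\ R_0[w_0].
\]
Both inequalities are equalities at $(\tau_1^*,\tau_2^*)$.
\end{proof}

\section{A Second Formulation: Short Positions}

Now the initial position may also be short ($i=-1$). A short trader buys at $\tau_0$ and receives $J_{-1}=\E R_{\tau_0}[h]$. The long trader's problem is unchanged. A flat trader chooses stopping times $\tau_1\le\tau_2$ and an $\F_{\tau_1}$-measurable direction $u\in\{-1,1\}$, buying first if $u=1$ and selling first if $u=-1$. The reward is
\[
J_0^*=\E\Big[\big(R_{\tau_1}[h]+R_{\tau_2}[g]\big)\mathbb{I}_{\{u=1\}}+\big(R_{\tau_1}[g]+R_{\tau_2}[h]\big)\mathbb{I}_{\{u=-1\}}\Big].
\]
Let $V_{-1}$ and $V_0^*$ be the suprema of $J_{-1}$ and $J_0^*$.

Define the purchase and sale times by
\[
(\theta_{\rm b},\theta_{\rm s})=(\tau_1,\tau_2)\ \text{ on }\{u=1\},\qquad
(\theta_{\rm b},\theta_{\rm s})=(\tau_2,\tau_1)\ \text{ on }\{u=-1\}.
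\]
Both are stopping times, because $u$ is measurable with respect to $\F_{\tau_1}\subset\F_{\tau_2}$. In these terms,
\begin{equation}\label{split}
J_0^*=\E R_{\theta_{\rm s}}[g]+\E R_{\theta_{\rm b}}[h].
\end{equation}

\section{HJB Equations}

The HJB equations of the second problem are
\begin{equation}\label{hjb2}
\begin{cases}
\min\{(\rho-\LL)w_1,\ w_1-g\}=0,\\
\min\{(\rho-\LL)w_{-1},\ w_{-1}-h\}=0,\\
\min\{(\rho-\LL)w_0^*,\ w_0^*-w_1-h,\ w_0^*-w_{-1}-g\}=0 .
\end{cases}
\end{equation}
In Lemma \ref{key}, take $G=h$ and $\delta=\delta_1$. Then
\[
F(y)=\Bb\Big(\frac{y}{k_2^*}-1\Big),\qquad\text{where}\quad k_2^*=\frac{\Bb}{\Bs}\cdot\frac{\delta_1}{\delta_1-1}.
\]
So \eqref{H} holds with $k=k_2^*$ and $S=\Gamma_3^*:=[k_2^*,\infty)$. The resulting function $w$ is
\begin{equation}\label{wm}
w_{-1}(y)=\begin{cases}C_1^*y^{\delta_1},& y\le k_2^*,\\ \Bs y-\Bb,& y\ge k_2^*,\end{cases}
\qquad C_1^*=\Big(\frac{\Bs}{\delta_1}\Big)^{\delta_1}\Big(\frac{\delta_1-1}{\Bb}\Big)^{\delta_1-1}.
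\end{equation}
Note that $k_1<1<k_2^*$. Put $\Gamma_2^*=(k_1,k_2^*)$ and
\begin{equation}\label{ws}
w_0^*(y):=w_1(y)+w_{-1}(y)=\begin{cases}
C_1^*y^{\delta_1}+\Bs-\Bb y,& y\in\Gamma_1,\\
C_1^*y^{\delta_1}+C_2y^{\delta_2},& y\in\Gamma_2^*,\\
C_2y^{\delta_2}+\Bs y-\Bb,& y\in\Gamma_3^*.
\end{cases}
\end{equation}

\begin{thmm}
Assume \eqref{A}. The functions \eqref{w1}, \eqref{wm} and \eqref{ws} solve the HJB equations \eqref{hjb2}.
\end{thmm}

\begin{proof}
Lemma \ref{vi} gives the first two equations. The three entries of the last minimum are
\[
(\rho-\LL)w_1+(\rho-\LL)w_{-1},\qquad w_{-1}-h,\qquad w_1-g .
\]
They are nonnegative by the first two equations, and they vanish on $\Gamma_2^*$, $\Gamma_3^*$ and $\Gamma_1$, respectively.
\end{proof}

\section{Verification Theorem}

\begin{thmm}
Assume \eqref{A}. Then
\[
V_{\pm1}(x_1,x_2)=x_1w_{\pm1}(x_2/x_1),\qquad V_0^*(x_1,x_2)=x_1w_0^*(x_2/x_1).
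\]
For $i=1$ and $i=-1$, respectively, the optimal times are
\[
T_{\rm s}=\inf\{t\ge0:Y_t\in\Gamma_1\},\qquad T_{\rm b}=\inf\{t\ge0:Y_t\in\Gamma_3^*\}.
\]
For $i=0$, the following rule is optimal. Open at $\tau_1^*=\inf\{t\ge0:Y_t\notin\Gamma_2^*\}$. If $Y_{\tau_1^*}\in\Gamma_1$, take $u^*=-1$ and $\tau_2^*=\inf\{t\ge\tau_1^*:Y_t\in\Gamma_3^*\}$. Otherwise, take $u^*=1$ and $\tau_2^*=\inf\{t\ge\tau_1^*:Y_t\in\Gamma_1\}$.
\end{thmm}

\begin{proof}
The claims for $i=\pm1$ are Lemma \ref{key}(b) with $\theta=0$. By \eqref{split}, every strategy therefore satisfies
\[
J_0^*\le R_0[w_1]+R_0[w_{-1}]=R_0[w_0^*],
\]
with equality if $(\theta_{\rm s},\theta_{\rm b})=(T_{\rm s},T_{\rm b})$. The stated rule has this property. Indeed, $\tau_1^*=T_{\rm s}\wedge T_{\rm b}$, and $\Gamma_1$ and $\Gamma_3^*$ are disjoint. So the rule makes whichever of the two trades falls due first, and then makes the other when it falls due.
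\end{proof}

In \cite{CTZ} the point $k_2^*$ is assigned to the middle region. This changes the stopping times only on a null set: $\log Y$ is a Brownian motion with drift and variance $2\lambda>0$, so it enters an open half-line and its closure at the same time almost surely.

\section{A Numerical Example}

The calibration to Walmart and Target prices in \cite{CTZ} has $\mu_1=0.09696$, $\mu_2=0.14347$, $\sigma_1=(0.19082,\,0.04036)$, $\sigma_2=(0.04036,\,0.13988)$, $K=0.001$ and $\rho=0.5$. These values give $\delta_1\approx4.134$ and $\delta_2\approx-5.992$, and then
\[
k_1\approx0.855,\qquad k_2\approx1.281,\qquad k_2^*\approx1.322,
\]
in agreement with the thresholds reported there. The order $k_2<k_2^*$ holds whenever \eqref{A} does, because $k_2^*>k_1$ and $f(k_2^*)=C_2(\delta_1-\delta_2)(k_2^*)^{\delta_2}>0$, while $f\le0$ on $[k_1,k_2]$. Thus a trader who must buy before selling buys at a lower price ratio than one who may trade in either order.

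\begin{thebibliography}{99}

\bibitem{AM} L. H. R. Alvarez E. and P. Matom\"aki, \emph{Expected supremum representation of a class of single boundary stopping problems}, arXiv:1703.05094.

\bibitem{BB} P. Bank and C. Baumgarten, \emph{Parameter-dependent optimal stopping problems for one-dimensional diffusions}, Electron. J. Probab. 15 (2010), 1971--1993.

\bibitem{BL} M. Beibel and H. R. Lerche, \emph{A new look at optimal stopping problems related to mathematical finance}, Statist. Sinica 7 (1997), 93--108.

\bibitem{Chr} S. Christensen, \emph{A method for pricing American options using semi-infinite linear programming}, arXiv:1103.4483.

\bibitem{CST} S. Christensen, P. Salminen and B. Q. Ta, \emph{Optimal stopping of strong Markov processes}, Stochastic Process. Appl. 123 (2013), 1138--1159.

\bibitem{CTZ} E. Crawford Das, J. Tie and Q. Zhang, \emph{Optimal strategies for round-trip pairs trading under geometric Brownian motions}, arXiv:2310.15803.

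\bibitem{DK} S. Dayanik and I. Karatzas, \emph{On the optimal stopping problem for one-dimensional diffusions}, Stochastic Process. Appl. 107 (2003), 173--212.

\bibitem{Gatev} E. Gatev, W. N. Goetzmann and K. G. Rouwenhorst, \emph{Pairs trading: performance of a relative-value arbitrage rule}, Rev. Financ. Stud. 19 (2006), 797--827.

\bibitem{GS} H. U. Gerber and E. S. W. Shiu, \emph{Martingale approach to pricing perpetual American options on two stocks}, Math. Finance 6 (1996), 303--322.

\bibitem{LL} T. Leung and X. Li, \emph{Optimal mean reversion trading with transaction costs and stop-loss exit}, arXiv:1411.5062.

\bibitem{MS} R. McDonald and D. Siegel, \emph{The value of waiting to invest}, Quart. J. Econom. 101 (1986), 707--727.

\bibitem{TZZ} J. Tie, H. Zhang and Q. Zhang, \emph{An optimal strategy for pairs trading under geometric Brownian motions}, J. Optim. Theory Appl. 179 (2018), 654--675.

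\end{thebibliography}

\end{document}
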